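\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\zs}{Z_{\Sigma}}

\begin{document}
\title{An Elementary Proof of the Secure Aggregation Rate Region for
Ring, Prism and Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological secure aggregation (TSA), every user of a network must
learn the sum of its neighbors' inputs and nothing more about them.
For ring, prism and complete graphs of degree $d\ge2$, Zhang
\emph{et al.} identified the optimal communication, individual key
and source key rates as $1$, $1$ and $d$. Their ring and prism keys
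are built from roots of unity in a field that grows with the network,
and security rests on a rank lemma whose proof is omitted. This paper
gives a short, self-contained proof of their theorem that works over
$\F_5$ for every network size. The main observation is that a
neighbor's key matters to a user only modulo that user's own key.
Small key assignments can therefore be joined end to end, and three
fixed blocks suffice for all prisms. Security follows by counting the
points of a hyperplane, and the converse follows from two entropy
identities.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Participants in federated learning~\cite{mcmahan} train a common model
by adding up locally computed updates. Since a single update can
disclose private data, secure aggregation (SA)
protocols~\cite{bonawitz} mask the updates so that only their sum is
revealed.

The information-theoretic study of SA asks how much communication and
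key material perfect secrecy costs. Zhao and Sun~\cite{zhaosun}
answered this for $K$ users and one server, where keys that sum to
zero are optimal. The same keys are optimal in a fully connected
network without a server~\cite{dsa}. Zhang, Li, Yu, Wan, Sun, Ji and
Caire~\cite{tsa} then formulated \emph{topological secure aggregation}
(TSA), in which each user aggregates over its neighborhood in a graph,
and gave the optimal rate region for ring, prism and complete graphs.
Later work on rings~\cite{pairwise} concerns a different model, with
pairwise independent keys.

The argument in~\cite{tsa} is the only one we know for that theorem.
It takes the keys from the kernel of an adjacency matrix with a
modified diagonal. For the ring it uses a primitive $K$-th root of
unity. For the prism with $2M$ users it uses a prime
$p\equiv1\pmod M$, a primitive $M$-th root of unity and, when
necessary, a quadratic extension of $\F_p$. The ranks needed for
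security are asserted in~\cite[Lemma~2]{tsa}, with a pointer to the
Schwartz--Zippel lemma in place of a proof. The converse invokes the
theorem of~\cite{zhaosun} and Shannon's one-time pad theorem.

We prove the same theorem without any of these tools. The new
ingredient is a set of three key blocks over $\F_5$, of widths $3$,
$4$ and $5$, that can be concatenated in any order around a prism. All
prisms are then handled at once by inspecting the blocks and
evaluating two sums. The ring needs only an arithmetic progression of
keys.

Several other ingredients are borrowed. Additive masking and the two
conditions in Section~\ref{sec:framework} come from~\cite{tsa}, where
their sufficiency for security is verified on an example. Our block of
width $3$ is that example, \cite[Example~1]{tsa}, in another basis.
The keys for the complete graph are those of~\cite{zhaosun,dsa}, and
our converse condenses the entropy arguments of those two papers. The
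ring keys arise by repeatedly inserting the sum of two adjacent
vectors between them, as in the theory of frieze
patterns~\cite{conway}. Gluing cyclic patterns is also a familiar
operation in that theory~\cite{cuntz}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$,
$X_{\Tc}=(X_i)_{i\in\Tc}$ and $X_{1:n}=X_{[n]}$. Entropies are in
$q$-ary units. Two linear forms are \emph{congruent modulo} a form $Y$
if they differ by a scalar multiple of $Y$.

\section{Problem Formulation}
\label{sec:problem}
We use the model of~\cite{tsa}. The $K$ users are the vertices of a
connected $d$-regular graph, and $\Nc_k$ is the set of neighbors of
User~$k$. The inputs $W_1,\dots,W_K$ are independent and uniform on
$\F_q^L$. User~$k$ holds $W_k$ and a key $Z_k$ of $L_Z$ symbols. The
tuple $Z=Z_{1:K}$ is independent of the inputs and is a function of a
source key $\zs$ of $L_{\zs}$ symbols. As in~\cite{tsa}, the designer
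chooses the finite field $\F_q$.

\textbf{Communication protocol.} User~$k$ sends all its neighbors the
same message $X_k$, which has $L_X$ symbols and is a function of
$(W_k,Z_k)$.

\textbf{Goal.} User~$k$ must recover $S_k=\sum_{i\in\Nc_k}W_i$, or
equivalently $S_k+W_k$:
\begin{equation}
\label{eq:recovery}
H(S_k\mid X_{\Nc_k},W_k,Z_k)=0,\quad k\in[K].
\end{equation}

\textbf{Security model.} The received messages must reveal nothing
else about the neighbors' inputs:
\begin{equation}
\label{eq:security}
I(X_{\Nc_k};W_{\Nc_k}\mid S_k,W_k,Z_k)=0,\quad k\in[K].
\end{equation}

A scheme satisfying \eqref{eq:recovery} and \eqref{eq:security}
achieves the rates $(R_X,R_Z,R_{\zs})=(L_X,L_Z,L_{\zs})/L$. The
closure of the set of such triples is the optimal rate region $\Rc^*$.

\section{Main Result}
\label{sec:main}
The prism with $2M$ users consists of two $M$-cycles with
corresponding vertices joined. We draw it as a $2\times M$ array whose
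rows wrap around.

\begin{theorem}[Zhang et al.~\cite{tsa}]
\label{thm:main}
For the ring with $K\ge3$ users ($d=2$), the prism with $K=2M\ge6$
users ($d=3$), and the complete graph with $K\ge3$ users ($d=K-1$),
\begin{equation}
\label{eq:region}
\Rc^*=\{(R_X,R_Z,R_{\zs}):R_X\ge1,\,R_Z\ge1,\,R_{\zs}\ge d\}.
\end{equation}
\end{theorem}

The whole proof is in Sections~\ref{sec:scheme}
and~\ref{sec:converse}. We make two remarks on its scope. The
appendices that support them are not used in the proof.

1) \emph{Field Size}: Our proof attains $(1,1,d)$ with $L=1$ and $q=5$
for all three families. Only the prism uses $q=5$; the other two
constructions and the converse work over every finite field. If the
field is prescribed instead of chosen, Appendix~\ref{app:field}
handles the prism by allowing longer inputs. Hence \eqref{eq:region}
also holds over each fixed finite field.

2) \emph{Other Regular Graphs}: The converse holds for every regular
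graph of degree $d\ge2$. The statement in~\cite{tsa} refers to regular
networks ``including'' the three families, but schemes are given there
only for these, with the caveat that other regular graphs may fail to
attain \eqref{eq:region}. Appendix~\ref{app:counter} exhibits one that
fails, so the theorem cannot be read as covering all regular graphs.

\section{Motivating Example}
\label{sec:example}
\begin{example}[Prism with $14$ Users]
Let $A,B,C$ be independent and uniform on $\F_5$, and put
$D=-A-B-C$. Give the users the keys
\[
\setlength{\arraycolsep}{4pt}
\left[\begin{array}{ccc|cccc}
A&B+2A&D+2A&A&B&C&D\\
C&D+2C&B+2C&C&D&A&B
\end{array}\right],
\]
and let each user broadcast its input plus its key.

The last four columns, closed up on their own, form an $8$-user prism
in which each letter is adjacent to the other three. Every user then
sees the zero-sum scheme for four fully connected users. The first
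three columns, closed up on their own, are the $6$-user scheme
of~\cite[Example~1]{tsa} with source symbols $A$, $B+2A$ and $D+2A$.

Both parts begin with the same column, so joining them changes the
neighboring keys only for the users in columns $1$ and $4$. For
instance, the holder of $A$ in column $4$ now has $D+2A$ on its left
instead of $D$. It knows $A$, so it subtracts $2A$ from that message
and is back in its former position. The other three affected users do
likewise. Thus recovery and security both survive the joining.
\hfill$\lozenge$
\end{example}

\section{Achievable Scheme}
\label{sec:scheme}
It is enough to achieve $(1,1,d)$, since independent repetition,
padding and closure then give the rest of \eqref{eq:region}. We first
give a test to be applied at each user, and then keys that pass it.

\subsection{A Local Test for Recovery and Security}
\label{sec:framework}
\textbf{Key and message design.} Take $L=1$. Let $\zs$ be uniform on
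$\F_q^d$ and independent of the inputs, let each $Z_k$ be a linear
form in $\zs$, and let $X_k=W_k+Z_k$. The rates are $(1,1,d)$. Call
User~$k$ \emph{balanced} if
\begin{enumerate}
\item[(i)] $\sum_{i\in\Nc_k}Z_i=c_kZ_k$ for a constant $c_k\in\F_q$,
and
\item[(ii)] $Z_k$ and $Z_{\Nc_k}$ together determine $\zs$.
\end{enumerate}
Whether these conditions hold depends on the neighbors' keys only
modulo $Z_k$.

\begin{lemma}
\label{lem:local}
A balanced user satisfies \eqref{eq:recovery} and
\eqref{eq:security}.
\end{lemma}

\begin{IEEEproof}
By (i),
\begin{equation}
\label{eq:plane}
\sum\nolimits_{i\in\Nc_k}X_i=S_k+c_kZ_k,
\end{equation}
which gives \eqref{eq:recovery}. Now condition on the values of
$W_{1:K}$ and $Z_k$. Then $\zs$ is uniform on the solutions of one
linear equation, of which there are at least $q^{d-1}$. By (ii),
distinct solutions give distinct vectors $X_{\Nc_k}$. These all lie in
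the hyperplane \eqref{eq:plane}, which has exactly $q^{d-1}$ points,
so $X_{\Nc_k}$ is uniform on that hyperplane. Its conditional
distribution therefore depends only on $(S_k,Z_k)$, which gives
\eqref{eq:security}.
\end{IEEEproof}

\subsection{Keys for the Three Topologies}
\label{sec:keys}

\subsubsection{Complete graph}
Let $\zs=(Z_1,\dots,Z_{K-1})$ and $Z_K=-Z_1-\dots-Z_{K-1}$. Every user
is balanced, with $c_k=-1$.

\subsubsection{Ring}
Let $\zs=(A,B)$ and place the keys
\[
A,\ \ A+B,\ \ \dots,\ \ A+(K-3)B,\ \ B,\ \ -A-B
\]
around the ring; for $K=3$ the list is $A,B,-A-B$. Modulo its own key,
a user in the progression $A+jB$, $0\le j\le K-3$, has neighboring
keys $-B$ and $B$. Each of the last two users has neighboring keys $A$
and $-A$ modulo its own key. In every case the pair sums to zero and,
with the user's own key, determines $(A,B)$. So every user is
balanced.

\subsubsection{Prism graph}
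Let $q=5$, $\zs=(A,B,C)$ and $D=-A-B-C$. The four letters sum to zero,
and any three of them determine $\zs$. Permuting the letters is thus
an invertible linear change of the source key, and it preserves (i)
and (ii). Define
\begin{align*}
\Pm_3&=\begin{bmatrix}A&B+2A&D+2A\\ C&D+2C&B+2C\end{bmatrix},\\
\Pm_4&=\begin{bmatrix}A&B&C&D\\ C&D&A&B\end{bmatrix},\\
\Pm_5&=\begin{bmatrix}A&B&C+3B&C+3D&D\\ C&D&A+3D&A+3B&B\end{bmatrix}.
\end{align*}
Write $M=m+3n$ with $m\in\{3,4,5\}$ and $n\ge0$. Fill the $2\times M$
array with $\Pm_m$ followed by $n$ copies of $\Pm_3$.

The permutation $A\leftrightarrow C$, $B\leftrightarrow D$ exchanges
the two rows, so we need only check the top row. In every block that
row starts with $A$ and ends with $D$ or $D+2A$. Hence the following
list of neighborhoods is complete.
\begin{center}
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{@{}llll@{}}
\toprule
Own key & Left & Right & Below\\
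\midrule
$A$ & $D$ or $D+2A$ & $B$ or $B+2A$ & $C$\\
$B$ & $A$ & $C$ or $C+3B$ & $D$\\
$C$ & $B$ & $D$ & $A$\\
$D$ & $C$ or $C+3D$ & $A$ & $B$\\
\midrule
$B+2A$ & $A$ & $D+2A$ & $D+2C$\\
$C+3B$ & $B$ & $C+3D$ & $A+3D$\\
\midrule
$D+2A$ & $B+2A$ & $A$ & $B+2C$\\
$C+3D$ & $C+3B$ & $D$ & $A+3B$\\
\bottomrule
\end{tabular}
\end{center}
In the first four lines the user holds one letter, and modulo that
letter its neighbors hold the other three. So it is balanced. In the
next two lines, (i) holds because, over $\F_5$,
\begin{align*}
A+(D+2A)+(D+2C)&=A-2B=3(B+2A),\\
B+(C+3D)+(A+3D)&=A+B+C+D=0.
\end{align*}
Condition (ii) holds because the left, own and right keys determine
$A,B,D$ in the first case and $B,C,D$ in the second. The last two
lines are obtained from these two by exchanging $B$ with $D$ and left
with right.

All users are therefore balanced in all three topologies, and
Lemma~\ref{lem:local} shows that $(1,1,d)$ is achievable.

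\section{Converse}
\label{sec:converse}
Consider any scheme, linear or not, with any $q$ and $L$, on a regular
graph of degree $d\ge2$. Recall that $Z=Z_{1:K}$.

\begin{lemma}
\label{lem:two}
For all users $i,k$ and every proper subset $\Tc\subsetneq\Nc_k$,
\begin{align}
H(W_i\mid X_i,Z)&=0,\label{eq:decode}\\
I(W_{\Tc};X_{\Tc},Z_k)&=0.\label{eq:hide}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $j$ be a neighbor of $i$. From $X_i$, $Z$ and the inputs other
than $W_i$, one can form everything that User~$j$ sees. By
\eqref{eq:recovery} one then obtains $S_j$, and hence $W_i$. Those
other inputs are independent of $(W_i,X_i,Z)$, so they can be dropped
from the conditioning. This proves \eqref{eq:decode}.

By the chain rule, the left side of \eqref{eq:hide} is at most
\[
I(W_{\Tc};S_k,W_k,Z_k)+I(W_{\Nc_k};X_{\Nc_k}\mid S_k,W_k,Z_k).
\]
The sum $S_k$ contains a uniform input from outside $\Tc$, so
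$W_{\Tc},S_k,W_k,Z_k$ are mutually independent and the first term is
zero. The second is zero by \eqref{eq:security}.
\end{IEEEproof}

\subsubsection{Proof of $R_X\ge1$ and $R_Z\ge1$}
By \eqref{eq:decode},
\[
L_X\ge H(X_i)\ge I(W_i;X_i\mid Z)=L.
\]
Since $d\ge2$, we may apply \eqref{eq:hide} with $\Tc=\{i\}$ and any
$k\in\Nc_i$, so $X_i$ is independent of $W_i$. As $X_i$ is a function
of $(W_i,Z_i)$,
\begin{equation}
\label{eq:key}
L_Z\ge H(Z_i)\ge H(X_i\mid W_i)=H(X_i)\ge L.
\end{equation}

\subsubsection{Proof of $R_{\zs}\ge d$}
Take $\Tc\subset\Nc_k$ with $|\Tc|=d-1$. By \eqref{eq:hide} and then
\eqref{eq:decode},
\begin{align*}
(d-1)L&=H(W_{\Tc}\mid X_{\Tc},Z_k)\\
&=I(W_{\Tc};Z\mid X_{\Tc},Z_k)\le H(Z\mid Z_k).
\end{align*}
Together with \eqref{eq:key}, this yields
\[
L_{\zs}\ge H(Z)=H(Z_k)+H(Z\mid Z_k)\ge dL,
\]
and Theorem~\ref{thm:main} is proved.

\section{Conclusion}
\label{sec:conclusion}
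We gave an elementary proof of the optimal TSA rate region for ring,
prism and complete graphs with at least three users. A user can remove
multiples of its own key from whatever it receives, so key assignments
can be spliced together. This replaces the root-of-unity construction
for prisms by three fixed blocks, and lets $\F_5$ serve for every
network size. Deciding exactly which regular graphs attain
\eqref{eq:region}, a problem posed in~\cite{tsa}, is not settled here.

\appendices
\section{Prisms over a Prescribed Field}
\label{app:field}
The following recasts the prism construction of~\cite{tsa} as a
recurrence, so that it applies in every characteristic.

\begin{proposition}
For every finite field $\F_q$ and every $M\ge3$, the prism with $2M$
users achieves $(1,1,3)$ for some $L$.
\end{proposition}

\begin{IEEEproof}
A scheme over $\F_{q^L}\cong\F_q^L$ with one-symbol inputs is a scheme
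over $\F_q$ with the same rates. We may therefore extend the field,
and assume that $f(z)=1+z+\dots+z^{M-1}$ splits. Then $f$ has a factor
$z^2-\lambda z+1$. Indeed, for $M=3$ take $f$ itself. For $M\ge4$,
either $f$ has a root $\omega\ne\pm1$, and we take
$(z-\omega)(z-\omega^{-1})$, or one of $\pm1$ is a repeated root, and
we take $(z\mp1)^2$. Extend the field again to contain $t$ with
$\lambda t+1=(2-t)t$. Note that $t\ne0$.

Let $\zs=(U_0,U_1,N)$ and define
\[
U_{j+1}=\lambda U_j-U_{j-1}+N,\qquad V_j=tU_j-N.
\]
With $z$ acting as the shift, the sequence $(U_j)$ is annihilated by
$(z-1)(z^2-\lambda z+1)$, which divides $z^M-1$. So $U_{j+M}=U_j$, and
we may use $(U_j)$ and $(V_j)$ as the two rows of keys. Condition (i)
holds since
\begin{align*}
U_{j-1}+U_{j+1}+V_j&=(\lambda+t)U_j,\\
V_{j-1}+V_{j+1}+U_j&=(2-t)V_j.
\end{align*}
For (ii), the keys $U_j,V_j$ and either of $U_{j+1},V_{j+1}$ determine
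$(U_j,U_{j+1},N)$. Running the recurrence backwards gives $\zs$. Now
apply Lemma~\ref{lem:local}.
\end{IEEEproof}

\section{A Regular Graph with a Smaller Region}
\label{app:counter}
\begin{proposition}
On the complement of the $8$-cycle, which is connected and
$5$-regular, every scheme satisfies $4R_X+2R_Z\ge7$. In particular,
$(1,1,5)\notin\Rc^*$.
\end{proposition}

\begin{IEEEproof}
Number the users $1,\dots,8$ along the missing cycle. Put
$\Tc=\{1,2,3,4\}$, $\Uc=\{5,6,7,8\}$ and $Y=(X_{\Tc},W_1,W_2,W_3)$.
Since $\Tc\subsetneq\Nc_6$, \eqref{eq:hide} gives $H(W_4\mid Y)=L$.
Since $\Nc_2=\Uc\cup\{4\}$ and $\Nc_3=\Uc\cup\{1\}$, we have
$W_4=S_2-S_3+W_1$. By \eqref{eq:recovery}, this is determined by
$(Y,Z_2,Z_3,X_{\Uc})$. Therefore
\begin{align*}
L&=I(W_4;Z_2,Z_3\mid Y)+I(W_4;X_{\Uc}\mid Y,Z_2,Z_3)\\
&\le\sum_{i=2}^{3}H(Z_i\mid X_i,W_i)
+H(X_{\Uc})-H(X_{\Uc}\mid W_{\Tc},Z),
\end{align*}
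where we used that $(W_4,Y,Z_2,Z_3)$ is a function of $(W_{\Tc},Z)$.
By \eqref{eq:key},
\[
H(Z_i\mid X_i,W_i)=H(Z_i)-H(X_i\mid W_i)\le L_Z-L.
\]
By \eqref{eq:decode},
$H(X_{\Uc}\mid W_{\Tc},Z)\ge H(W_{\Uc}\mid W_{\Tc},Z)=4L$. Hence
$L\le2(L_Z-L)+4(L_X-L)$, as claimed.
\end{IEEEproof}

\end{document}
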